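\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\MSE}{\mathrm{MSE}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\tmix}{\tau_{\mathrm{mix}}}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}[lemma]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
\title[The Tradeoff Theorem for Approximate MCMC]{A Short Proof of the Bias-Variance Tradeoff for Approximate MCMC Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An approximate MCMC sampler accepts some bias in return for cheaper steps. Pillai and Smith quantified this exchange for a fixed computational budget. In this note, we derive their tradeoff theorem from one elementary second-moment estimate, with no coupling construction, spectral theory or reversibility. Two numerical coefficients in the original statement are too small, as we show by example, and we prove the theorem with these corrected. The resulting guarantee on the mean-squared error holds with the original constants, and the bias term improves from order $n^{-c_2}$ to order $n^{-2c_2}$.
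\end{abstract}
\maketitle

\section{Introduction}

When a data set is large, each step of a Markov chain Monte Carlo (MCMC) algorithm may use up a noticeable part of the available computing time. One remedy is to base each step on a subsample, as in \cite{KCW13}. The chain can then be run for longer, but it no longer has the intended stationary distribution. The main result of Pillai and Smith \cite[Theorem 4]{PS14} weighs these effects against each other. It bounds the error at a given budget by a burn-in term, a variance term and a bias term, and so suggests how accurate each step should be.

The original proof treats the three terms by three methods. The bias and the mixing time of the approximate chain come from a Wasserstein coupling lemma and two of its corollaries. The burn-in comes from the second moment of the meeting time in another coupling. The variance bound is quoted from the theory of reversible chains \cite{AF14}, although the kernels are not assumed to be reversible.

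\subsection{Our Contribution}

We observe the approximate chain once per mixing time of the \emph{reference} chain. A triangle inequality shows that this thinned chain contracts oscillations. Its correlations then satisfy a single inequality, \eqref{Corr} below, and summing that inequality controls burn-in and variance together. The proof uses no outside results.

The printed theorem needs a correction. Its first inequality bounds a surrogate $\Err_M$ for the mean-squared error, with coefficient $2$ on both the burn-in and the variance terms. This is false: the coefficients must be at least $\frac{20}{9}$ and $3$. Under the original hypotheses, and with a threshold $n_0$ depending on the same parameters, we obtain:
\begin{enumerate}
\item the first inequality, with coefficients $10$ and $30$ and a smaller bias term;
\item the bound on the actual mean-squared error that the printed inequality would imply, with no constant changed;
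\item the second, optimized inequality as printed, along with a version that decays with the budget.
\end{enumerate}

\subsection{Guide to the Paper}

Section \ref{SecNot} fixes notation, and Section \ref{SecTech} states our two lemmas. The tradeoff theorem is in Section \ref{SecTrade}. Section \ref{SecSharp} explains why the correction is necessary; nothing in it is used to prove the theorem. The lemmas and the theorem are proved in Appendix \ref{App}.

\subsection{Related Literature}

Perturbation bounds for uniformly ergodic chains are well established; see \cite{Mit05} and the survey \cite{RSQ24}. Lemma \ref{LemPert} is the standard argument, found for example in \cite[Proposition 3]{JM17}, applied to a power of the kernel.

The closest works to ours are \cite{JMMD15}, which also sums covariances of the approximate chain, and \cite{JM17}, which uses a coupling and a martingale. Both bound mean-squared errors in terms of the range of the test function. The tradeoff theorem needs the variance of the test function, which is assumed to be of order $1/n$, and so it does not follow from those bounds. Bounds involving the variance appear in \cite{NR17}, for reversible chains with $L^2$ conditions on the perturbation and the initial law. They also appear in \cite[Proposition 3.4 and Theorem 3.7]{Pau15}, for stationary non-reversible chains, by way of the pseudo spectral gap.

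The ingredients of Lemma \ref{LemMom} have a history as well. Writing the mean-squared error as its stationary value plus a second-order remainder follows Rudolf \cite{Rud09}, who treats reversible chains. Splitting time into residue classes is a common device. Inequality \eqref{Cov} is a special case of the fact that squared maximal correlation is at most Dobrushin's coefficient \cite{CKZ98,DLM03}; see \cite[Section 2.1]{PW15}. Our direct proof of it adapts an idea from that literature, which is to write a convex function as an integral of hinge functions. What this note adds is the resulting short route to the tradeoff theorem, and the correction to its statement.

\section{Notation}\label{SecNot}

All kernels act on a Polish space $\Omega$ with at least two points, and all sets and functions are measurable. We write $\|\mu-\nu\|_{\TV}=\sup_A|\mu(A)-\nu(A)|$, $\osc(\varphi)=\sup\varphi-\inf\varphi$ and $\varphi_{\pm}=\max(\pm\varphi,0)$. For bounded $\varphi$,
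\begin{equation}\label{Dual}
|\mu(\varphi)-\nu(\varphi)|\le\|\mu-\nu\|_{\TV}\,\osc(\varphi).
\end{equation}
Suppose that a kernel $R$ has stationary distribution $\nu$ and that $\|R(x,\cdot)-\nu\|_{\TV}\le\theta/2$ for all $x$. Then $|R\varphi-\nu(\varphi)|\le\frac{\theta}{2}\osc(\varphi)$, so $\osc(R\varphi)\le\theta\,\osc(\varphi)$. Iterating,
\begin{equation}\label{Contr}
|R^k\varphi-\nu(\varphi)|\le\tfrac12\theta^k\,\osc(\varphi),\qquad k\ge1.
\end{equation}

As in \cite{PS14}, a kernel $K$ with stationary distribution $\pi$ has \emph{mixing time}
\[
\tmix=\sup_x\,\inf\{t\ge0:\|K^t(x,\cdot)-\pi\|_{\TV}<\tfrac14\}.
\]
The distance here is nonincreasing in $t$, so it is below $\frac14$ for every $x$ at time $\tmix$. Since some point has mass at most $\frac12$, we have $\tmix\ge1$.

\section{Technical Results}\label{SecTech}

In this section, $P$ and $Q$ are kernels with stationary distributions $\mu$ and $\nu$, and $s$ is a positive integer.

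\subsection{Convergence of Chains}

The first lemma passes mixing from $P$ to a nearby kernel $Q$.

\begin{lemma}[Perturbation]\label{LemPert}
Assume that $\|P^s(x,\cdot)-\mu\|_{\TV}\le\frac14$ and $\|Q(x,\cdot)-P(x,\cdot)\|_{\TV}\le\delta$ for all $x$. Then
\[
\|\nu-\mu\|_{\TV}\le2s\delta,\qquad \sup_x\|Q^s(x,\cdot)-\nu\|_{\TV}\le\tfrac14+3s\delta.
\]
\end{lemma}

\subsection{Convergence of Monte Carlo Estimates}

The second lemma allows a distance slightly above $\frac14$. This lets us keep the same $s$, without estimating the mixing time of $Q$.

\begin{lemma}[Second Moment]\label{LemMom}
Assume that $\|Q^s(x,\cdot)-\nu\|_{\TV}\le0.252$ for all $x$. Let $\{X_t\}_{t\ge0}$ have kernel $Q$ and any initial law. Then for $f:\Omega\to[0,1]$ and $m\ge1$,
\[
\E\Big[\Big(\frac1m\sum_{t=0}^{m-1}f(X_t)-\nu(f)\Big)^2\Big]\le4.6\,\frac{s^2}{m^2}+5.9\,\frac{s}{m}\,\Var_\nu(f).
\]
If $X_0\sim\nu$, the first term on the right may be omitted.
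\end{lemma}

\section{Bias-Variance Tradeoff}\label{SecTrade}

\subsection{Measures of Efficiency}

We recall the quantities of \cite[Section 4.2]{PS14}. The aim is to estimate $\pi(f)$, where $f:\Omega\to[0,1]$, using a kernel $\tilde K$ with stationary distribution $\tilde\pi$. If one step costs $c(\tilde K)$, a budget $M$ pays for $T=\lfloor M/c(\tilde K)\rfloor$ steps. Let $\{X_t\}$ and $\{Y_t\}$ be coupled chains with kernel $\tilde K$, with $X_0=x$ and $Y_0\sim\tilde\pi$. Let $\bar f_X$ and $\bar f_Y$ be the averages of $f$ along them over $0\le t\le T$. Define
\begin{align*}
\MSE_M(\tilde K,f)&=\sup_x\E_x[(\bar f_X-\pi(f))^2],\\
\Err_M(\tilde K,f)&=\sup_x\E_x[(\bar f_X-\bar f_Y)^2]+\E[(\bar f_Y-\tilde\pi(f))^2]+(\tilde\pi(f)-\pi(f))^2.
\end{align*}
The three summands of $\Err_M$ measure burn-in, variance and bias. Its role in \cite{PS14} is to control the mean-squared error through $\MSE_M\le3\Err_M$.

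The first summand depends on the coupling. Pillai and Smith ask that the chains meet with conditional probability at least $\frac34$ during each mixing time of $\tilde K$, and then stay together. We call this the \emph{meeting condition}. Theorem \ref{Main} holds for \emph{every} coupling, whether or not it satisfies this condition.

\subsection{General Tradeoff Theorem}

The hypotheses are those of \cite[Theorem 4]{PS14}, except that we omit a lower bound on the mixing times that is not needed.

\begin{assumption}\label{Ass}
The kernel $K$ has stationary distribution $\pi$ and mixing time $\tmix<\infty$, and $f:\Omega\to[0,1]$. For $1\le n\le N$, the reference kernel $K^{(n)}$ has stationary distribution $\pi^{(n)}$ and mixing time $\tmix^{(n)}$. The approximate kernel $\tilde K^{(n)}$ has stationary distribution $\tilde\pi^{(n)}$ and cost $n^{1+c_1}$. The constants $c_1,c_2,C',C'',C'''$ are positive, and
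\begin{gather*}
\tmix^{(n)}\le C'\tmix,\qquad \Var_{\pi^{(n)}}(f)\le C''/n,\\
\sup_x\|\tilde K^{(n)}(x,\cdot)-K^{(n)}(x,\cdot)\|_{\TV}\le C'''n^{-c_2},\qquad|\pi(f)-\pi^{(n)}(f)|\le C'''n^{-c_2}.
\end{gather*}
\end{assumption}

Put $\tau=C'\tmix\ge1$, $\delta=C'''n^{-c_2}$, $T=\lfloor M/n^{1+c_1}\rfloor$ and $z=M^{1/(2+c_1)}$. Reading $1/0$ as $\infty$, let
\[
\mathcal B_{\alpha,\beta}=\alpha\,\frac{\tau^2}{T^2}+\beta\,\frac{C''\tau}{nT}+\frac{16}{9}\tau^2n^{-2c_2}+C'''n^{-c_2}.
\]
In this notation, the first inequality printed in \cite[Theorem 4]{PS14} is $\Err_M\le\mathcal B_{2,2}$, and the second is \eqref{Printed} below.

\begin{thm}[Tradeoff for Approximate MCMC]\label{Main}
Let Assumption \ref{Ass} hold, and set $n_0=\lceil(2000\,\tau^2C''')^{1/c_2}\rceil$. For every budget $M$ and all $n_0\le n\le N$,
\begin{align}
\Err_M(\tilde K^{(n)},f)&\le\frac{10\,\tau^2}{(T+1)^2}+\frac{30\,C''\tau}{n(T+1)}+2000\,\tau^2\delta^2\le\mathcal B_{10,30},\label{MainE}\\
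\MSE_M(\tilde K^{(n)},f)&\le\frac{6\,\tau^2}{(T+1)^2}+\frac{6\,C''\tau}{n(T+1)}+600\,\tau^2\delta^2\le3\,\mathcal B_{2,2}.\label{MainMSE}
\end{align}
If $n_0\le z$, then
\begin{equation}\label{Printed}
\min_{1\le n\le N}\Err_M(\tilde K^{(n)},f)\le\frac{2\tau^2}{\lfloor z-1\rfloor^2}+\frac{2C''\tau}{z\lfloor z-1\rfloor}+\Big(C'''+\frac{16}{9}\tau^2\Big)(z^{-2c_2}+2).
\end{equation}
If also $n_0\le N$, then $n_*=\min(N,\lfloor z\rfloor)$ satisfies
\begin{equation}\label{Rate}
\Err_M(\tilde K^{(n_*)},f)\le\frac{10\,\tau^2}{z^2}+\frac{30\,C''\tau}{z\,n_*}+2000\,(C'''\tau)^2\,n_*^{-2c_2}.
\end{equation}
\end{thm}

\begin{remark}
Because of its final ``$+2$'', inequality \eqref{Printed} does not decay with $M$. Inequality \eqref{Rate} gives the rate that its other terms suggest, namely $O(M^{-2\min(1,c_2)/(2+c_1)})$ for $z\le N$. For $c_2<2$, this rate relies on our improved bias term: the term $C'''n^{-c_2}$ in $\mathcal B_{2,2}$ is of larger order at $n=n_*$.
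\end{remark}

\section{Sharpness and Future Work}\label{SecSharp}

We show that neither coefficient in $\Err_M\le\mathcal B_{2,2}$ can be kept, even if the other is enlarged. In both examples $K=K^{(n)}=\tilde K^{(n)}$ for all $n$, and every step goes to $0$ with probability at least $1-p$, where $0<p<\frac14$. The mixing time is therefore $1$, and driving both chains with the same coin flips satisfies the meeting condition. We take $c_1=C'=C'''=1$, $c_2=4$ and $n=N\to\infty$. All the hypotheses of \cite{PS14} then hold with fixed constants, so no choice of $n_0$ excludes the examples.

\begin{example}[The Burn-In Coefficient]
Fix $\alpha<\frac{20}{9}$ and any $\beta$. Let $\Omega=\{0,1\}$, $K(0,0)=1$, $K(1,1)=p$, $f(x)=x$ and $C''=1$. Then $\bar f_Y=0$. Started from $1$, we have $(T+1)\bar f_X=\min(G,T+1)$, where $\P[G>k]=p^k$. As $p\uparrow\frac14$,
\[
\E[G^2]=\frac{1+p}{(1-p)^2}\to\frac{20}{9}.
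\]
Thus we can fix $p$ and $T$ so that $\E_1[\bar f_X^2]>\alpha/T^2$. With $M=TN^2$, we have $\mathcal B_{\alpha,\beta}\to\alpha/T^2$. Hence $\Err_M>\mathcal B_{\alpha,\beta}$ for large $N$.
\end{example}

\begin{example}[The Variance Coefficient]
Fix $\beta<3$ and any $\alpha$, and choose $p<\frac14$ with $\frac{1+2p}{1-2p}>\beta$. On $\Omega=\{0,1,2,\dots\}$, let $K(j,j+1)=p$ and $K(j,0)=1-p$, so that $\pi(j)=(1-p)p^j$. Write
\[
\gamma_k(g)=\mathrm{Cov}_\pi(g,K^kg),\qquad\sigma^2(g)=\gamma_0(g)+2\sum_{k\ge1}\gamma_k(g).
\]
The function $F(j)=2^j$ lies in $L^2(\pi)$ and satisfies $KF=2pF+1-p$. Hence $\gamma_k(F)=(2p)^k\gamma_0(F)$ and $\sigma^2(F)>\beta\gamma_0(F)$.

The truncations $\min(F,2^J)$ converge to $F$ in $L^2(\pi)$. Their covariances $\gamma_k$ are nonnegative, because $K$ preserves nondecreasing functions. By Fatou's lemma, $g=2^{-J}\min(F,2^J)$ satisfies $\sigma^2(g)>\beta\gamma_0(g)$ for some $J$. Take $f=g/\sqrt N$, $C''=\gamma_0(g)$ and $M=N^4$, so that $T=N^2$. Then
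\[
N^3\,\Var(\bar f_Y)\to\sigma^2(g),\qquad N^3\,\mathcal B_{\alpha,\beta}\to\beta\gamma_0(g).
\]
Again $\Err_M>\mathcal B_{\alpha,\beta}$ for large $N$.
\end{example}

\begin{remark}[The Meeting Condition]
There may be no coupling that satisfies the meeting condition. The symmetric two-state chain with holding probability $0.7$ has mixing time $1$. After two steps its distance from stationarity is $0.08$, while the condition would force a distance of at most $\frac1{16}$. This is why we allow arbitrary couplings.
\end{remark}

\begin{remark}[Open Question]
We do not claim that $10$ and $30$ are optimal. For which pairs $(\alpha,\beta)$ does Assumption \ref{Ass} imply $\Err_M\le\mathcal B_{\alpha,\beta}$ for all large $n$?
\end{remark}

\appendix
\section{Proofs of Technical Results}\label{App}

\subsection{Proofs for Section \ref{SecTech}}

\begin{proof}[Proof of Lemma \ref{LemPert}]
Fix a set $A$. The identity $Q^s-P^s=\sum_{j=0}^{s-1}Q^j(Q-P)P^{s-1-j}$ and \eqref{Dual} give $|(Q^s-P^s)\mathbf 1_A|\le s\delta$. Since $\osc(P^s\mathbf 1_A)\le\frac12$,
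\[
\nu(A)-\mu(A)=\nu\big((Q^s-P^s)\mathbf 1_A\big)+(\nu-\mu)(P^s\mathbf 1_A)\le s\delta+\tfrac12\|\nu-\mu\|_{\TV}.
\]
Taking the supremum over $A$ proves the first claim. The second is the triangle inequality through $P^s(x,\cdot)$ and $\mu$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LemMom}]
Put $R=Q^s$, $h=f-\nu(f)$ and $\rho=0.71$. Since $\rho^2/2\ge0.252$, inequality \eqref{Contr} holds with $\theta=\rho^2$. We first show that
\begin{equation}\label{Cov}
\nu(h\,R^kh)\le\rho^k\,\nu(h^2),\qquad k\ge0.
\end{equation}
Let $r=\rho^k$. For $b>0$, let $q=R^k\mathbf 1_{h>b}-\inf R^k\mathbf 1_{h>b}$. Then $0\le q\le r^2$ by \eqref{Contr} (trivially if $k=0$), and $\nu(q)\le\nu(h>b)$ by stationarity. Using $\nu(h)=0$ and $h\le rb+(h-rb)_+$,
\[
\nu(h\,R^k\mathbf 1_{h>b})=\nu(hq)\le rb\,\nu(h>b)+r^2\,\nu\big((h-rb)_+\big).
\]
Integrate over $b>0$. Each term on the right contributes $\frac r2\nu(h_+^2)$, so $\nu(h\,R^kh_+)\le r\,\nu(h_+^2)$. Adding the same inequality for $-h$ gives \eqref{Cov}.

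Next, $\osc(h\,R^kh)\le\rho^{2k}$. For $k=0$ this holds because $|h|\le1$, and for $k\ge1$ because also $|R^kh|\le\frac12\rho^{2k}$. Let $\{Z_j\}$ be any chain with kernel $R$, and set $a_0=1$ and $a_j=\frac12\rho^{2j}$ for $j\ge1$. By \eqref{Dual} and \eqref{Contr}, $\E[\varphi(Z_j)]\le\nu(\varphi)+a_j\,\osc(\varphi)$ for bounded $\varphi$. Taking $\varphi=h\,R^kh$,
\begin{equation}\label{Corr}
\E[h(Z_j)h(Z_{j+k})]\le\rho^k\,\nu(h^2)+a_j\,\rho^{2k},\qquad j,k\ge0.
\end{equation}
Expanding the square and summing the geometric series, for any $\ell\ge0$,
\[
\E\Big[\Big(\sum_{j<\ell}h(Z_j)\Big)^2\Big]\le\frac{1+\rho}{1-\rho}\,\ell\,\nu(h^2)+\frac{1+\rho^2}{1-\rho^2}\Big(1+\frac{\rho^2}{2(1-\rho^2)}\Big)\le5.9\,\ell\,\nu(h^2)+4.6.
\]

Finally, write $\sum_{t<m}h(X_t)=S_1+\dots+S_s$ by grouping the times according to their residue modulo $s$. Each $S_i$ is a sum along a chain with kernel $R$, and the lengths of these sums add up to $m$. By Cauchy--Schwarz,
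\[
\E[(S_1+\dots+S_s)^2]\le s\sum_{i=1}^s\E[S_i^2]\le5.9\,sm\,\nu(h^2)+4.6\,s^2.
\]
Dividing by $m^2$ gives the bound. If $X_0\sim\nu$, the thinned chains are stationary. We may then take every $a_j=0$, which removes the term $4.6\,s^2$.
\end{proof}

\subsection{Proofs for Section \ref{SecTrade}}

\begin{proof}[Proof of Theorem \ref{Main}]
Fix $n_0\le n\le N$, so that $2000\,\tau^2\delta\le1$. Take $P=K^{(n)}$, $Q=\tilde K^{(n)}$, $\mu=\pi^{(n)}$, $\nu=\tilde\pi^{(n)}$ and $s=\tmix^{(n)}\le\tau$. Abbreviate
\[
u=\frac{\tau}{T+1},\qquad v=\frac{C''}{n},\qquad\eta=\tau\delta\le\frac1{2000}.
\]
By Lemma \ref{LemPert} and \eqref{Dual},
\[
|\nu(f)-\pi(f)|\le2\eta+\delta\le3\eta,\qquad\Var_\nu(f)\le\nu\big((f-\mu(f))^2\big)\le v+2\eta.
\]
Since $\frac14+3\eta\le0.252$, Lemma \ref{LemPert} also lets us apply Lemma \ref{LemMom} with $m=T+1$:
\begin{align*}
D_X&:=\sup_x\E_x[(\bar f_X-\nu(f))^2]\le4.6\,u^2+5.9\,u(v+2\eta),\\
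D_Y&:=\E[(\bar f_Y-\nu(f))^2]\le5.9\,u(v+2\eta).
\end{align*}
Under any coupling, $\E_x[(\bar f_X-\bar f_Y)^2]\le2D_X+2D_Y$. Using $59u\eta\le\frac12u^2+\frac12(59\eta)^2$,
\[
\Err_M\le2D_X+3D_Y+9\eta^2\le9.2u^2+29.5uv+59u\eta+9\eta^2\le10u^2+30uv+2000\eta^2.
\]
In the same way, using $(a+b)^2\le\frac{61}{60}a^2+61b^2$ and $12u\eta\le u^2+36\eta^2$,
\[
\MSE_M\le\tfrac{61}{60}D_X+549\eta^2\le5u^2+6uv+12u\eta+549\eta^2\le6u^2+6uv+600\eta^2.
\]
These are the first inequalities in \eqref{MainE} and \eqref{MainMSE}. The second ones follow from $2000\eta^2\le\delta$.

For \eqref{Rate}, put $n=n_*$ in \eqref{MainE} and note that $T+1>M/n_*^{1+c_1}\ge z$. Lastly, \eqref{Printed} holds because each summand of $\Err_M$ is at most $1$, while the right-hand side exceeds $\frac{32}{9}>3$.
\end{proof}

\end{document}
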